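# A Short Proof That Proper Learning of Axis-Parallel Concepts Is Equivalent to Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Bshouty and Burroughs (2003). It states that, for an axis-parallel class $C$ of constant dimension that is closed under monotone projection, three tasks are polynomially equivalent.

1. Exact learning of $C$ with membership and equivalence queries, using hypotheses in $C$ at most $\alpha$ times as large as the target.
2. PAC learning of $C$ with such hypotheses, from random examples alone, under an unknown product distribution.
3. Approximating, within a factor $\alpha$, the smallest formula in $C$ equivalent to a given one.

The original proof relies on the VC-dimension theorem and on a nonproper learner obtained from a composition theorem for learning algorithms. We replace both by one observation: among the sample values that fall in an interval, at most two are strictly smallest or strictly largest.

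**Keywords:** proper learning, axis-parallel boxes, product distributions, formula minimization, leave-one-out argument.

## 1. Introduction

We consider concepts built from axis-parallel boxes in $\{0,\dots,m-1\}^d$, where $d$ is constant. Examples are unions of boxes, disjoint unions, XORs of boxes and decision trees. Bshouty and Burroughs (2003, Theorem 7) proved that learning such a class with small hypotheses from the class is equivalent to approximately minimizing its formulas. We know of no proof other than theirs.

The hard implication turns a minimization algorithm into a PAC learner. A minimizer needs a completely specified function, whereas a sample specifies the target only at scattered points. Bshouty and Burroughs extend the sample to the lattice spanned by its coordinates. They label that lattice by running the distribution-free nonproper learner of Bshouty (1998), minimize the resulting table, and bound the error with the VC-dimension theorem of Blumer et al. (1989).

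In this paper we keep the lattice and dispense with both theorems. Each lattice point copies the label of a nearby example. A single symmetry argument, Lemma 3, shows both that the copied labels are correct and that the lattice approximates the target. The resulting learner is explicit. For a target of size $t$ it uses $O\big((t^3/(\varepsilon^2\delta^3))^d/\delta\big)$ examples, independently of $m$.

The other implications are condensed forms of the original arguments, and we prove them in full. In particular, the exact learner is that of Bshouty and Burroughs, who build on Bshouty et al. (1998). Table 1 compares the two proofs.

| Step | Bshouty and Burroughs (2003) | This paper |
|---|---|---|
| (3)⇒(2), labeling the lattice | Learner from the composition theorem | Copy a label; Lemma 3 |
| (3)⇒(2), bounding the error | VC-dimension theorem | Lemma 3 again |
| (2)⇒(3) | Through a unary version of minimization | Round the learner's output |
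| (3)⇒(1) | Search for an axis, then for an endpoint | One binary search |
| (1)⇒(3) | Simulate the oracles | Unchanged |

Table 1: Ingredients of the two proofs.

The probabilistic ideas we use are old. Lemma 3 is a leave-one-out argument in the style of Haussler et al. (1994), and is related to the tolerance limits of Wilks (1941). Black et al. (2026) use the same count of extreme points to analyze active learning of box partitions. Copying labels within the cells of a random partition is a data-dependent histogram rule (see Lugosi and Nobel, 1996), and our bound on empty cells is the usual missing-mass calculation (Good, 1953).

The closest later work is the downsampling method of Harms and Yoshida (2022), which follows the random subgrids of Black et al. (2020). It gives nonproper learners under product distributions. Its analysis uses concentration bounds to show that the cells have nearly equal mass, and treats discrete distributions separately. Our argument needs no control of individual cell masses and no special treatment of ties.

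## 2. Preliminaries

This section recalls the setting of Bshouty and Burroughs (2003) and proves three short lemmas. Throughout, $d$ is constant and $\mathcal N_m=\{0,\dots,m-1\}$.

### 2.1 Axis-Parallel Classes and Lattices

A *domain* is a set $\mathcal N_{m_1}\times\cdots\times\mathcal N_{m_d}$, and targets are defined on $\mathcal N_m^d$. A *box* is a function $\bigwedge_{k=1}^d[a_k\le x_k<b_k]$. A *formula* is an expression $g=\phi(T_1,\dots,T_t)$, where $\phi$ is a Boolean formula and the $T_i$ are boxes. We write $|g|=t$.

An *axis-parallel class* $C$ consists of the formulas in which $\phi$ belongs to a given family and the boxes have a given polynomial-time property, such as disjointness. For a function $f$, let $size(f)$ be the least $|g|$ over all $g\in C$ that compute $f$.

A *monotone projection* is a map $M(x)=(M_1(x_1),\dots,M_d(x_d))$ between domains in which every $M_k$ is nondecreasing. If $T$ is a box, so is the composition $TM$. We make the same two assumptions as the original theorem.

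**Closure.** If $g=\phi(T_1,\dots,T_t)$ is in $C$ and $M$ is a monotone projection, then $gM=\phi(T_1M,\dots,T_tM)$ is in $C$.

**Constructiveness.** An algorithm Construct, given a full truth table on a domain, finds some formula in $C$ for it or reports that none exists. It runs in time polynomial in the size of the table.

A *lattice* is a nonempty set $L=L_1\times\cdots\times L_d\subseteq\mathcal N_m^d$. The point $\lfloor x\rfloor_L\in L$ is obtained by replacing each $x_k$ with the largest element of $L_k$ not exceeding it, or with $\min L_k$ if there is no such element. This rounding is a monotone projection. We put
$$f^L(x)=f(\lfloor x\rfloor_L).$$
Thus $f^L$ depends only on the values of $f$ on $L$. By closure, rounding a formula $g\in C$ gives a formula $g^L\in C$ with the same number of boxes.

Let $g$ be a formula with $t$ boxes. Its *corner lattice* $B=B(g)$ is defined by letting $B_k$ consist of $0$ and all box endpoints $a_k,b_k$ that are less than $m$. The elements of $B_k$ are the left ends of at most $2t+1$ intervals that partition axis $k$. We call these intervals *blocks*. No box distinguishes two values in the same block, so
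$$g(x)=g(y)\quad\text{whenever $x_k$ and $y_k$ lie in the same block for every $k$.}\tag{$*$}$$
In particular, $g^L\equiv g$ for every lattice $L\supseteq B$.

### 2.2 Learning Models and Oracles

Let $f\in C$ be the target. The factor $\alpha\ge1$ may be a constant or an efficiently computable nondecreasing function of the target size. A hypothesis $h$ is *$\alpha$-proper* if $h\in C$ and $|h|\le\alpha\cdot size(f)$.

A *membership query* at $x$ returns $f(x)$. An *equivalence query* on $h$ returns a point where $h\ne f$, or reports that there is none. *Subset, superset, disjointness* and *exhaustiveness* queries likewise ask for a point where $(h,f)$ equals $(1,0)$, $(0,1)$, $(1,1)$ and $(0,0)$, respectively. An *$\alpha$-proper exact learner* outputs a formula equivalent to $f$, and all its hypotheses, including the output, are $\alpha$-proper.

An *$\alpha$-proper PAC learner* receives $\varepsilon,\delta\in(0,1)$ and independent examples $(x,f(x))$, with $x$ drawn from an unknown distribution $D$. With probability at least $1-\delta$ it outputs an $\alpha$-proper $h$ with $\Pr_D[h\ne f]\le\varepsilon$. We call $D$ a *product distribution* if the coordinates of $x$ are independent. The PAC learner is given a bound $t\ge size(f)$, which the original learner also needs in order to choose its sample size. Section 3.2 removes this input.

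Polynomial time for a learner means polynomial in $\log m$, in the target size (or the given bound on it), and, for PAC learning, in $1/\varepsilon$ and $1/\delta$.

**Lemma 1** *Given a formula $g$ for the target, each of the queries above can be answered in polynomial time, even when the queried formula $h$ is not in $C$.*

**Proof.** For a membership query, evaluate $g$. Otherwise let $L_k=B_k(g)\cup B_k(h)$. Then $g^L\equiv g$ and $h^L\equiv h$, so it suffices to examine the at most $(2|g|+2|h|+1)^d$ points of $L$. □

### 2.3 Approximate Minimization

An *$\alpha$-approximation algorithm for* MINEQUI$C$ takes a formula $g\in C$ and returns an equivalent $h\in C$ with $|h|\le\alpha\cdot size(g)$. Both of our learners call it through the following procedure.

**Lemma 2** *Let $\mathcal A$ be such an algorithm. There is a procedure* Fit *that, given a lattice $L$ and the values of a target $f\in C$ on $L$, returns an $\alpha$-proper $h\equiv f^L$. It makes one call to $\mathcal A$ and otherwise takes time polynomial in $|L|$ and $\log m$.*

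**Proof.** Let $U:\mathcal N_{|L_1|}\times\cdots\times\mathcal N_{|L_d|}\to L$ list each $L_k$ in increasing order, and let $V(x)=U^{-1}(\lfloor x\rfloor_L)$. Both maps are monotone projections. The given values are the truth table of $fU$, which has a formula in $C$ by closure. Construct finds such a formula $g$. Then $gV\in C$ computes $fUV=f^L$, and we return $\mathcal A(gV)$. This is $\alpha$-proper because $size(f^L)\le size(f)$. □

If Fit is given incorrect values, it obeys the same time bound. It reports failure if Construct does.

### 2.4 Random Samples

Fix a formula with at most $t$ boxes, together with its blocks, and put $K=2d(2t+1)$. A sample $S$ *brackets* a point $x$ if, for every axis $k$, there are $u,v\in S$ such that
$$u_k\le x_k\le v_k\quad\text{and these three values lie in one block.}$$
The points $u$ and $v$ may depend on $k$ and may coincide.

**Lemma 3** *Let $x$ and the $s$ points of $S$ be drawn independently from the same distribution. Then $S$ fails to bracket $x$ with probability at most $K/s$.*

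**Proof.** Call one of the $s+1$ draws *extreme* if the other $s$ do not bracket it. On some axis, an extreme draw is the unique minimum or the unique maximum among the draws in its block. There are at most $d(2t+1)$ blocks in all, so at most $K$ draws are extreme. By symmetry, $x$ is extreme with probability at most $K/(s+1)$. □

## 3. Minimization and Learning

In this section we prove the equivalence and then check that it does not depend on our conventions.

### 3.1 The Equivalence

Items 1–3 below form Theorem 7 of Bshouty and Burroughs (2003). Item 4 is the further equivalent task listed in their introduction.

**Theorem 4** *Let $C$ be an axis-parallel class of constant dimension that satisfies closure and constructiveness. The following tasks reduce to one another in polynomial time. In particular, if one has a polynomial-time algorithm, so do the others.*

1. *$\alpha$-proper exact learning of $C$ from membership and equivalence queries.*
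2. *$\alpha$-proper PAC learning of $C$, without membership queries, under every product distribution.*
3. *$\alpha$-approximation of* MINEQUI$C$.
4. *Exact learning of $C$ from all the queries of Section 2.2, where only the output must be $\alpha$-proper.*

As in the original theorem, an algorithm derived from item 2 is randomized. The reductions among items 1, 3 and 4 are deterministic.

**Proof.** **(1)⇒(4)⇒(3).** A learner for (1) is a learner for (4). To minimize $g$, run a learner for (4) with target $g$ and answer its queries by Lemma 1.

**(2)⇒(3).** We use the standard small-error argument (Pitt and Valiant, 1988). Given $g$, let $B=B(g)$. The uniform distribution on $B$ is a product distribution. Run the learner on it with target $g$, size bound $|g|$, $\varepsilon=1/(2|B|)$ and $\delta=1/3$. With probability at least $2/3$, its output $h$ is $\alpha$-proper and agrees with $g$ on all of $B$. Return $h^B$, which has $|h|$ boxes and then satisfies $h^B\equiv g^B\equiv g$.

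**(3)⇒(1).** Let $B$ be the corner lattice of a smallest formula for $f$, and let $t=size(f)$. The learner maintains a lattice $L\subseteq B$, initially $\{0\}^d$. In each round it queries $f$ on $L$, computes $h\equiv f^L$ by Fit, and asks an equivalence query on $h$. If there is no counterexample, it outputs $h$.

A counterexample $v$ satisfies $f(u)\ne f(v)$, where $u=\lfloor v\rfloor_L$. Since $0\in L_k$ for all $k$, we have $u\le v$ coordinatewise. Consider the path of unit steps from $u$ to $v$ that raises the coordinates one after another. Binary search on this path, using $O(\log m)$ membership queries, finds a step across which $f$ changes. Say that this step raises coordinate $k$ from $c-1$ to $c$. Then $c\in B_k$ by $(*)$, and $c\notin L_k$ because $u_k<c\le v_k$. The learner adds $c$ to $L_k$.

Hence there are at most $2dt$ counterexamples, and $|L|\le(2t+1)^d$ throughout. Every hypothesis is $\alpha$-proper by Lemma 2.

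**(3)⇒(2).** Given $t\ge size(f)$, let $K=2d(2t+1)$ and
$$r=\left\lceil\frac{3K}{\varepsilon\delta}\right\rceil,\qquad s=\left\lceil\frac{3Kr}{\delta}\right\rceil,\qquad n=\left\lceil\frac{3r^d(2s+1)^d}{\delta}\right\rceil.$$
For a sample $S$ of $s$ points, the *$S$-type* of a point $x$ records, for every $u\in S$ and every $k$, whether $x_k$ is less than, equal to, or greater than $u_k$. There are at most $(2s+1)^d$ types.

**Lattice_Learning**

1. Draw independent samples $R$, $S$ and $Y$ of $r$, $s$ and $n$ examples.
2. Let $L_k=\{x_k\mid x\in R\}$ and $L=L_1\times\cdots\times L_d$.
3. Give each $z\in L$ the label of an example in $Y$ with the same $S$-type. Fail if there is none.
4. Run Fit on $L$ with these labels and output the result.

The algorithm does polynomial work and makes at most one call to $\mathcal A$. For the analysis, use the blocks of a smallest formula for $f$. We show that each of the following three statements fails with probability at most $\delta/3$.

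*(a) The error of $f^L$ is at most $\varepsilon$.* If $R$ brackets $x$, then rounding $x$ to $L$ keeps each coordinate in its block, so $f^L(x)=f(x)$ by $(*)$. By Lemma 3, the expected error of $f^L$ is at most $K/r$. By Markov's inequality, the error exceeds $\varepsilon$ with probability at most $K/(r\varepsilon)\le\delta/3$.

*(b) Every label given in step 3 is correct.* By Lemma 3, $S$ brackets all points of $R$ except with probability at most $rK/s\le\delta/3$. Bracketing is a condition on each coordinate separately, so $S$ then brackets every $z\in L$. Let $y$ have the same $S$-type as $z$. For each $k$, the inequalities $u_k\le z_k\le v_k$ that witness the bracketing give $u_k\le y_k\le v_k$. Thus $y_k$ lies in the block of $z_k$, and $f(y)=f(z)$ by $(*)$.

*(c) Every point of $L$ receives a label.* Write $R=(x^{(1)},\dots,x^{(r)})$, fix indices $j_1,\dots,j_d$, and let $z=(x^{(j_1)}_1,\dots,x^{(j_d)}_d)$. Because $D$ is a product distribution, $z$ has distribution $D$. It is also independent of $S$ and $Y$. Condition on $S$, and let $p_\tau$ be the probability of type $\tau$ under $D$. The probability that no example in $Y$ has the type of $z$ is
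$$\sum_\tau p_\tau(1-p_\tau)^n\le\frac{(2s+1)^d}{n},$$
since $p(1-p)^n\le pe^{-pn}\le1/n$. Summing over the $r^d$ choices of indices gives at most $\delta/3$.

With probability at least $1-\delta$, all three statements hold. By (b), (c) and Lemma 2, the output is then an $\alpha$-proper formula for $f^L$. By (a), its error is at most $\varepsilon$. □

### 3.2 Variants of the Model

The following adjustments are routine. For those concerning the target size, compare Haussler et al. (1991).

**Randomized minimizers.** Suppose $\mathcal A$ outputs a formula in $C$ or reports failure, and succeeds with probability at least $2/3$. Run it $q$ times. Among the input and the outputs equivalent to it (tested by Lemma 1), keep the smallest. The result is always equivalent to the input, and is too large with probability at most $3^{-q}$. In round $i\ge1$ of the exact learner take $q=i+1$, for a total failure probability of at most $1/6$. In the PAC learner use $\delta/2$ in place of $\delta$ and take $3^{-q}\le\delta/2$.

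**Exact target size.** If the PAC learner in (2)⇒(3) requires the exact value of $size(g)$, try every value up to $|g|$, stopping each run at its time bound. Keep the smallest rounded output that is equivalent to $g$.

**Unknown target size.** If no bound $t$ is given in (3)⇒(2), proceed in stages $j=0,1,2,\dots$. In stage $j$, run Lattice_Learning with parameters $j$, $\varepsilon/4$ and $\delta/2$. If it returns $h$ with $|h|\le\alpha(j)\,j$, estimate the error of $h$ on $\lceil16(j+1)^2/(\varepsilon^2\delta)\rceil$ fresh examples. Output $h$ if the estimate is at most $\varepsilon/2$.

By Chebyshev's inequality, all estimates are within $\varepsilon/4$ of the truth except with probability at most $\sum_{j\ge0}\delta/(4(j+1)^2)<\delta/2$. The run with $j=size(f)$ succeeds with probability at least $1-\delta/2$. So with probability at least $1-\delta$, the procedure stops by that stage, in polynomial time, with an $\alpha$-proper hypothesis of error at most $\varepsilon$.

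**Decision trees.** The size of a decision tree is its number of internal nodes, each of which compares one coordinate with a threshold. A tree of size $t$ has at most $t+1$ blocks on each axis. A monotone projection changes only its thresholds. The proof therefore applies to this size measure as well.

## 4. Conclusion and Open Problems

We have proved the theorem of Bshouty and Burroughs without using any earlier learning algorithm or generalization bound. Independence of the coordinates enters only in statement (c), where it ensures that examples appear near all the lattice points.

The reduction from PAC learning yields only a randomized minimizer, and we do not know whether a deterministic one always follows. We have also not optimized the number of examples. It would be interesting to determine how many are needed by an efficient learner that uses the minimizer as a black box.
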